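# ONE NEWTON STEP PER EPOCH KEEPS RESOURCE ALLOCATIONS ACCURATE: OPTIMAL TRACKING OF SMOOTH DUALS FROM LOCAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast a wireless channel may change if a network that updates its dual prices once per epoch must be nearly feasible and nearly optimal in every epoch. Suppose that the dual function has a Lipschitz Hessian, that its gradient drifts by at most $D$ per epoch, and that the optimal prices stay in a bounded region. Given these constants and an accurate initial price, a damped Newton method keeps the constraint violation and the utility loss of every deployed allocation at order $V\sqrt{\log(1/V)}+D^{2/3}$, where $V$ is the sampling error. The method uses one sampled gradient and Hessian per epoch and needs neither strong convexity nor self-concordance. Its bound on the optimality residual does not depend on the number of constraints. The term $D^{2/3}$ is optimal among all rules that observe the dual only near the prices they deploy, even with a single constraint. For smoothness of order $q\ge1$, the optimal exponent is $q/(q+1)$. Finally, with many constraints, every deterministic rule that sees only values and gradients can be forced to a residual of order $D^{12/19}$. The Hessian therefore improves the tracking rate by a power of $D$.

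***Index Terms*—** resource allocation, non-stationary channel, Newton's method, primal feasibility, lower bounds

## 1. INTRODUCTION

Ergodic resource allocation problems are usually solved through prices. The network announces a Lagrange multiplier for each average constraint, and the nodes respond to the prices and the fading state [2]. When the fading distribution changes, the prices must follow. The responses to a price are observed by putting it into service, so a price chosen to gather information also has to perform well.

Eisen, Gatsis, Pappas and Ribeiro [1] proposed one Newton step per epoch on a sampled, regularized dual function. They gave conditions under which every iterate minimizes that function to statistical accuracy. Their result leaves three questions open.

1. *Is the allocation itself statistically accurate?* A dual value gap of $\varepsilon$ generally bounds the constraint violation only by order $\sqrt\varepsilon$.
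2. *How much drift can be tolerated without self-concordance?* That assumption fails for the sample losses of the capacity example in [1], because nodes switch on and off.
3. *Is the Hessian needed?* A gradient method with momentum might track just as well.

Tracking guarantees for individual iterates typically rely on strong convexity or an invertible Hessian [3–5]. Without such curvature, known results bound dynamic regret [6,7], averaged fixed point residuals [8], or function value gaps [9]. We are not aware of an earlier optimal rate for the constraint violation in every epoch.

Section 2 expresses primal accuracy through a residual of the dual problem. Section 3 gives a modified Newton update, and Section 4 bounds its residual in every epoch. For duals with a Lipschitz Hessian and bounded optimal prices, an accurate initial allocation stays accurate to the sampling error $V$, up to a logarithmic factor, when $D$ is of order $V^{3/2}$ or less. Section 5 shows that no rule with local feedback improves the exponent $3/2$, and that in high dimension no deterministic gradient rule attains it. Our smoothness assumption is weaker than those of [1]. The lower bounds concern this larger class and do not contradict [1].

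Several ingredients are classical. We treat a damped Newton step as an inexact proximal step [10–12]. The extrapolation is that of reflected gradient methods [13], and the safeguard is an instance of Ekeland's principle [14]. Lemma 1(b) is a discrete form of the regularizing effect of convex gradient flows [15,16]. Comparing windows that end at the last iterate is familiar from [17]. The lower bounds use a hidden threshold, as in posted pricing [18], and a resisting oracle [19].

## 2. RESOURCE ALLOCATION AS RESIDUAL TRACKING

In epoch $k=1,2,\dots$ the channel state $h$ has an unknown distribution $\mathcal H_k$. A policy selects an action $p(h)$, which yields a utility $F_0(h,p)$ and a vector of constraint slacks $F(h,p)\in\mathbb R^m$. The problem is

$$P_k^*:=\sup_{p(\cdot)}\ \mathbb E_k F_0(h,p(h))\quad\text{s.t.}\quad \mathbb E_k F(h,p(h))\ge0. \tag{1}$$

No concavity in $p$ is assumed. The formulation of [1] is covered by including its ergodic averages in the action.

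For a price $\mu\in X:=\mathbb R^m_+$, let $p(h,\mu)$ maximize $F_0+\mu^TF$. The utility, mean slack and dual function are

$$U_k(\mu):=\mathbb E_kF_0(h,p(h,\mu)),\quad g_k(\mu):=\mathbb E_kF(h,p(h,\mu)),\quad L_k(\mu):=U_k(\mu)+\mu^Tg_k(\mu).$$

The function $L_k$ is convex, with subgradient $g_k$. We take $g_k$ to be continuous, so that $g_k=\nabla L_k$. All norms are Euclidean. With $N_X$ the normal cone of $X$, define the *residual*

$$r_k(\mu):=\operatorname{dist}\big(0,\ g_k(\mu)+N_X(\mu)\big). \tag{2}$$

Its square is the sum of $g_{k,j}(\mu)^2$ over the constraints $j$ that are violated or have a positive price. Since $L_k\ge P_k^*$ by weak duality,

$$\|[g_k(\mu)]_-\|\le r_k(\mu),\qquad U_k(\mu)\ge P_k^*-\|\mu\|\,r_k(\mu). \tag{3}$$

A small residual thus makes the policy $p(\cdot,\mu)$ nearly feasible and nearly optimal, with no averaging over epochs.

The network deploys one price $\mu_k$ in epoch $k$. From the responses to $N$ fresh channel samples it obtains a gradient $\hat g_k$ and a positive semidefinite Hessian $\hat B_k$ at that price. These define the Newton model

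$$Q_k(\mu):=\hat g_k^T(\mu-\mu_k)+\tfrac12(\mu-\mu_k)^T\hat B_k(\mu-\mu_k). \tag{4}$$

The goal is to keep $r_k(\mu_k)$ small for every $k$.

**Remark 1.** As in [1], derivatives are evaluated only at prices that are put into service. This is unavoidable when the nodes keep their response functions private. The lower bounds of Section 5 do not apply to a designer who can also evaluate responses at other prices.

## 3. SAFEGUARDED SECOND ORDER METHOD

Fix a target accuracy $\varepsilon$. Following [1], we add a quadratic regularizer proportional to this accuracy. For $\mu\in X$ set

$$f_k(\mu):=L_k(\mu)+\frac\alpha2\|\mu-\mu_1\|^2,\qquad \hat f_k(\mu):=Q_k(\mu)+\frac\alpha2\|\mu-\mu_1\|^2,$$

and let both functions equal $+\infty$ outside $X$. The method maintains an internal estimate $x_k$, which it does not need to deploy.

---

**Algorithm 1** Safeguarded Newton tracking

1. **Parameters:** accuracy $\varepsilon$, regularization $\alpha$, step parameter $\lambda$.
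2. **Input:** initial price $\mu_1$. Set $x_0=\mu_1$.
3. **for** $k=1,2,\dots$ **do**
4. Deploy $p(\cdot,\mu_k)$ and form the model $Q_k$.
5. Take the damped Newton step
$$x_k=\operatorname*{argmin}_x\ \hat f_k(x)+\frac1{2\lambda}\|x-x_{k-1}\|^2. \tag{5}$$
6. Select the next price
$$\mu_{k+1}=\operatorname*{argmin}_\mu\ \hat f_k(\mu)+4\varepsilon\,\|\mu-(2x_k-x_{k-1})\|. \tag{6}$$
7. **end for**

---

With the model (4), Step 5 is a convex quadratic program and Step 6 is a second order cone program. Both use the same gradient and Hessian.

The point $2x_k-x_{k-1}$ predicts the next estimate, so it is a good place to build the next model. Its residual, however, may be large. The norm penalty in (6) leaves the prediction unchanged if $\hat f_k$ has a subgradient of norm at most $4\varepsilon$ there. Otherwise it moves the prediction to a point where this holds.

## 4. CONVERGENCE ANALYSIS

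We use three assumptions.

**Assumption 1.** *Each $L_k$ has a minimizer over $X$ within distance $R$ of $\mu_1$.*

**Assumption 2.** *Each $Q_k$ is convex and continuously differentiable. For constants $q\ge1$, $H>0$ and $V\ge0$,*

$$\|\nabla Q_k(\mu)-g_k(\mu)\|\le V+H\|\mu-\mu_k\|^q\qquad\text{for all }\mu\in X. \tag{7}$$

**Assumption 3.** *For all $k$ and all $\mu\in X$, $\|g_{k+1}(\mu)-g_k(\mu)\|\le D$.*

Assumption 3 is the gradient drift condition of [1]. The main case of Assumption 2 is $q=2$. The model (4) satisfies it if $\nabla^2L_k$ is $H$-Lipschitz, the gradient error is at most $V/2$, and the Hessian error is at most $\sqrt{VH}$. This follows from Taylor's theorem and $\sqrt{VH}\,s\le V/2+Hs^2/2$.

Self-concordance and a $\Lambda$-Lipschitz gradient, which [1] assumes, give a $2\Lambda^{3/2}$-Lipschitz Hessian. We need this property only after averaging over the fading. For example, take a node with utility $\log(1+hp)$, peak power $\bar p$, and exponential gain of mean $w$. Its sample losses have discontinuous second derivatives. Its contribution to $L_k''$ is

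$$\mu^{-2}\big(e^{-\mu/w}-e^{-\mu/(w(1-\mu\bar p)_+)}\big),$$

which extends to a Lipschitz function on $[0,\infty)$.

To relate $V$ to sampling, suppose that $F(h,p(h,\mu))$ has norm at most $B$ and is $\Lambda$-Lipschitz in $\mu$. Suppose also that at each price it is differentiable for almost every $h$. Given the past, $\mu_k$ is fixed and the samples are independent. The vector and matrix Hoeffding inequalities [20,21] then give (7) with $q=2$ for $T$ epochs, with probability at least $1-\delta$, where

$$V=O\left(B\sqrt{\frac{\log(2T/\delta)}N}+\frac{\Lambda^2\log(2mT/\delta)}{HN}\right).$$

For general $q$, call $g_k$ *$(q,H)$-smooth* if its Taylor polynomials of degree $\lceil q\rceil-1$ have error at most $Hs^q$ at distance $s$. The case $q=1$ is a Lipschitz gradient, with a linear $Q_k$. For $q>2$ the Taylor model need not be convex. One may then use any convex function whose gradient agrees with the observed polynomial within the bound (7). Such a function exists, because $L_k$ is one, and it satisfies (7) with $V$ and $H$ doubled. We make no claim about the cost of finding it.

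Put $c:=1/20$ and choose

$$\alpha=\frac\varepsilon R,\qquad \lambda=\frac1{26\varepsilon}\Big(\frac{c\varepsilon}H\Big)^{1/q},\qquad\text{so that}\quad H(26\lambda\varepsilon)^q=c\varepsilon. \tag{8}$$

Let $n$ be the smallest power of two with $n\ge1+1/(\alpha\lambda)$. Our conditions on the drift, the sampling error and the initial price are

$$nD\le c\varepsilon,\qquad V\sqrt{1+\log_2n}\le c\varepsilon,\qquad r_1(\mu_1)\le\varepsilon/2. \tag{9}$$

The regularizer takes about $n$ epochs to remove an error, while a single step can have model error of order $\varepsilon$. We must therefore show that these errors do not add up. Lemma 2 bounds their total energy, and Lemma 3 turns that bound into one for the last iterate. We first record some properties of exact proximal steps.

For a closed, proper, $\alpha$-strongly convex function $f$, write

$$J=(I+\lambda\partial f)^{-1},\qquad G=(I-J)/\lambda,\qquad \rho(x)=\operatorname{dist}(0,\partial f(x)).$$

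It is standard [10] that $J$ is nonexpansive, that $G(x)\in\partial f(Jx)$, and that

$$\lambda\|G(x)-G(x')\|^2\le(G(x)-G(x'))^T(x-x'). \tag{10}$$

**Lemma 1.** *The following hold.*

*(a) $\rho(Jx)\le\|G(x)\|\le\rho(x)/(1+\alpha\lambda)$.*

*(b) For every $y$ and every integer $\tau\ge1$,*
$$\rho(J^\tau x)^2\le\|G(J^{\tau-1}x)\|^2\le\rho(y)^2+\frac{\|x-y\|^2}{\lambda^2\tau^2}.$$

*(c) If $\tilde f$ is another such function and $\partial\tilde f=\partial f+\xi$ for a single-valued map $\xi$, then $\|\tilde Jx-Jx\|\le\lambda\|\xi(Jx)\|$.*

*Proof.* (a) The first inequality holds because $G(x)\in\partial f(Jx)$. For $u\in\partial f(x)$, strong monotonicity between $x$ and $Jx$ gives $(u-G(x))^TG(x)\ge\alpha\lambda\|G(x)\|^2$. This yields the second.

(b) Assume $\rho(y)<\infty$. Let $x^j=J^jx$ and $w^j=G(x^{j-1})\in\partial f(x^j)$. By (a), $\|w^j\|$ is nonincreasing. Convexity gives $f(x^{j-1})-f(x^j)\ge\lambda\|w^j\|^2$, and hence $f(x^j)\ge f(x^\tau)+\lambda(\tau-j)\|w^\tau\|^2$. It also gives

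$$2\lambda\big(f(x^j)-f(y)\big)\le\|x^{j-1}-y\|^2-\|x^j-y\|^2-\lambda^2\|w^j\|^2.$$

Summing over $j=1,\dots,\tau$, we obtain

$$\lambda^2\tau^2\|w^\tau\|^2+\Big[2\lambda\tau\big(f(x^\tau)-f(y)\big)+\|x^\tau-y\|^2\Big]\le\|x-y\|^2.$$

Since $f(x^\tau)-f(y)\ge-\rho(y)\|x^\tau-y\|$, the bracket is at least $-\lambda^2\tau^2\rho(y)^2$.

(c) We have $Jx=\tilde J(x+\lambda\xi(Jx))$, and $\tilde J$ is nonexpansive. ∎

Let $J_k$ and $G_k$ be these maps for $f_k$. By Lemma 1(c), $\|G_{k+1}(x)-G_k(x)\|\le D$ for all $x$. Define

$$z_k:=J_kx_{k-1},\qquad w_k:=G_k(x_{k-1}),\qquad e_k:=(z_k-x_k)/\lambda.$$

Thus $z_k$ is the step that an exact model would take, and $e_k$ is the error of the actual step. Set $w_0=e_0=0$, $\Delta_k:=\|w_k-w_{k-1}\|$ and $s_k:=\|z_k-\mu_k\|$. By the definitions, Lemma 1(c) and (7),

$$x_k=x_{k-1}-\lambda(w_k+e_k),\qquad \|e_k\|\le V+Hs_k^q. \tag{11}$$

We will prove the following statement by induction on $k$:

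$$\mathrm P(k):\qquad \|w_j\|\le\varepsilon\quad\text{and}\quad s_j\le4\lambda\big(\Delta_j+\|e_{j-1}\|\big)\qquad\text{for }1\le j\le k.$$

In the next two lemmas, Assumptions 1–3, (8) and (9) are in force.

**Lemma 2.** *Suppose $\mathrm P(k)$ holds. Then $\|e_j\|\le\varepsilon$ and $s_j\le12\lambda\varepsilon$ for $j\le k$. Moreover, every interval $I\subseteq\{1,\dots,k\}$ with $|I|\le n$ satisfies*

$$\sum_{j\in I}\|e_j\|^2\le3|I|V^2+3c^2\varepsilon^2. \tag{12}$$

*Proof.* If $\|e_{j-1}\|\le\varepsilon$, then $s_j\le12\lambda\varepsilon$. By (8) and $q\ge1$, we then have $Hs_j^q\le cs_j/(26\lambda)$. Therefore

$$\|e_j\|\le V+\frac c4\big(\Delta_j+\|e_{j-1}\|\big)\le\varepsilon. \tag{13}$$

The first claim follows by induction on $j$.

For $1\le j<k$, let $u=G_j(x_j)-w_j$. By (10) and (11), $\|u\|^2\le-u^T(w_j+e_j)$. Hence

$$\|G_j(x_j)\|^2\le\|w_j\|^2-\|u\|^2-2u^Te_j\le\|w_j\|^2-\tfrac12\|u\|^2+2\|e_j\|^2.$$

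Since $\|w_{j+1}-G_j(x_j)\|\le D$, the left side is at least $\|w_{j+1}\|^2-2\varepsilon D$, and $\Delta_{j+1}^2\le2\|u\|^2+2D^2$. It follows that

$$\Delta_{j+1}^2\le4\big(\|w_j\|^2-\|w_{j+1}\|^2\big)+8\|e_j\|^2+8\varepsilon D+2D^2.$$

Let $E=\sum_{j\in I}\|e_j\|^2$. Sum the last inequality over the pairs $j,j+1\in I$, and bound $\Delta_j^2$ by $4\varepsilon^2$ at the first index of $I$. Since $nD\le c\varepsilon$, this gives

$$\sum_{j\in I}\Delta_j^2\le9\varepsilon^2+8E.$$

Squaring (13) gives $\|e_j\|^2\le2V^2+\frac{c^2}4(\Delta_j^2+\|e_{j-1}\|^2)$. Consequently

$$E\le2|I|V^2+\frac{c^2}4\big(10\varepsilon^2+9E\big),$$

which implies (12). ∎

The last term of (12) does not grow with the length of the interval. This is the benefit of evaluating the model near the predicted point.

**Lemma 3.** *If $\mathrm P(k)$ holds, then $\|w_{k+1}\|\le\varepsilon$.*

*Proof.* In this proof $J$, $G$ and $\rho$ refer to $f_{k+1}$. For each power of two $\tau$, define

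$$t_\tau=\max\{k+1-\tau,0\},\qquad y_\tau=J^{\,t_\tau-t_{2\tau}}x_{t_{2\tau}},\qquad d_\tau=\|x_{t_\tau}-y_\tau\|.$$

The point $y_\tau$ results from replacing the steps between times $t_{2\tau}$ and $t_\tau$ by exact steps on $f_{k+1}$. There are at most $\tau$ such steps. Each of them, say step $j$, satisfies $\|x_j-Jx_{j-1}\|\le\lambda(\|e_j\|+2\tau D)$. For $\tau\le n$, nonexpansiveness, Cauchy–Schwarz and (12) therefore give

$$\Big(\frac{2d_\tau}{\lambda\tau}\Big)^2\le24V^2+\frac{24c^2\varepsilon^2}\tau+32\tau^2D^2. \tag{14}$$

Let $\bar\tau$ be the first power of two for which $t_{2\bar\tau}=0$ or $\bar\tau=n$. For $\tau<\bar\tau$ we have $y_\tau=J^\tau x_{t_{2\tau}}$. Lemma 1(b) gives

$$\|w_{k+1}\|^2\le\rho(y_1)^2+\frac{d_1^2}{\lambda^2},\qquad \rho(y_\tau)^2\le\rho(y_{2\tau})^2+\frac{d_{2\tau}^2}{\lambda^2\tau^2}\quad(\tau<\bar\tau).$$

Chaining these inequalities and using (14) and (9), we obtain

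$$\begin{aligned}\|w_{k+1}\|^2&\le\rho(y_{\bar\tau})^2+24V^2(1+\log_2n)+48c^2\varepsilon^2+43n^2D^2\\&\le\rho(y_{\bar\tau})^2+115c^2\varepsilon^2.\end{aligned}$$

It remains to bound $\rho(y_{\bar\tau})$, for which we use Lemma 1(a). If $t_{2\bar\tau}=0$, then $k<2n$ and

$$\rho(y_{\bar\tau})\le\rho(x_0)\le r_1(\mu_1)+kD\le0.6\,\varepsilon.$$

Otherwise $y_{\bar\tau}=J^nx_t$ with $t=t_{2n}$. Since $(n-1)\alpha\lambda\ge1$,

$$\rho(y_{\bar\tau})\le\frac{\|G(x_t)\|}{(1+\alpha\lambda)^{n-1}}\le\frac{\|w_{t+1}\|+2nD}2\le0.6\,\varepsilon.$$

In both cases $\|w_{k+1}\|^2\le(0.36+115/400)\varepsilon^2<\varepsilon^2$. ∎

We can now close the induction and transfer the bound to the deployed prices.

**Theorem 1.** *Suppose Assumptions 1–3 and (9) hold, and run Algorithm 1 with the parameters (8). Then, in every epoch,*

$$r_k(\mu_k)\le6\varepsilon,\qquad \|[g_k(\mu_k)]_-\|\le6\varepsilon,\qquad U_k(\mu_k)\ge P_k^*-6\varepsilon\big(\|\mu_1\|+11R\big). \tag{15}$$

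*There is an absolute constant $C$ such that the first two conditions in (9) hold whenever*

$$\varepsilon\ge C\Big(V\sqrt{\log(2+HR^q/V)}+\big(HR^qD^q\big)^{1/(q+1)}+D\Big), \tag{16}$$

*where the first term is zero if $V=0$.*

*Proof.* Lemma 1(a) gives $\|w_1\|\le r_1(\mu_1)$, and $s_1=\lambda\Delta_1$. So $\mathrm P(1)$ holds.

Assume $\mathrm P(k)$. Lemma 3 gives $\|w_{k+1}\|\le\varepsilon$. Together with Lemma 2, this gives

$$\|z_{k+1}-\mu_k\|\le\lambda\|w_{k+1}\|+\lambda\|e_k\|+s_k\le14\lambda\varepsilon.$$

The vector $b=w_{k+1}+\nabla Q_k(z_{k+1})-g_{k+1}(z_{k+1})$ belongs to $\partial\hat f_k(z_{k+1})$. By (7)–(9) and Assumption 3,

$$\|b\|\le\varepsilon+V+c\varepsilon+D\le2\varepsilon.$$

Put $y=2x_k-x_{k-1}$, $t=\|\mu_{k+1}-y\|$ and $d=\|z_{k+1}-y\|$. Optimality in (6) provides $a\in\partial\hat f_k(\mu_{k+1})$ with $\|a\|\le4\varepsilon$ and $a^T(\mu_{k+1}-y)=-4\varepsilon t$. By monotonicity,

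$$0\le(a-b)^T(\mu_{k+1}-z_{k+1})\le-4\varepsilon t+4\varepsilon d+2\varepsilon(t+d).$$

Hence $t\le3d$ and $s_{k+1}\le4d$. By (11),

$$d=\lambda\|w_{k+1}-w_k-e_k\|\le\lambda\big(\Delta_{k+1}+\|e_k\|\big).$$

This proves $\mathrm P(k+1)$.

It follows that $\|\mu_{k+1}-\mu_k\|\le s_{k+1}+14\lambda\varepsilon\le26\lambda\varepsilon$. The vector $u=a+g_{k+1}(\mu_{k+1})-\nabla Q_k(\mu_{k+1})$ lies in $\partial f_{k+1}(\mu_{k+1})$ and satisfies

$$\|u\|\le4\varepsilon+V+c\varepsilon+D\le5\varepsilon.$$

To remove the regularizer, let $v=u-\alpha(\mu_{k+1}-\mu_1)$, which lies in $g_{k+1}(\mu_{k+1})+N_X(\mu_{k+1})$. Let $\mu^*$ minimize $L_{k+1}$ over $X$ with $\|\mu^*-\mu_1\|\le R$. Monotonicity gives $v^T(\mu_{k+1}-\mu^*)\ge0$, so

$$\|v\|^2\le v^Tu-\alpha v^T(\mu^*-\mu_1)\le6\varepsilon\|v\|.$$

Thus $r_{k+1}(\mu_{k+1})\le6\varepsilon$ and $\|\mu_{k+1}-\mu_1\|=\|u-v\|/\alpha\le11R$. Now (3) gives (15).

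Finally, $n<2+52(20HR^q/\varepsilon)^{1/q}$. Hence $nD\le c\varepsilon$ as soon as $\varepsilon\ge80D$ and $\varepsilon\ge2080(HR^qD^q)^{1/(q+1)}$. For $\varepsilon\ge V>0$, the same bound gives $1+\log_2n=O(\log(2+HR^q/V))$. This proves the last claim. ∎

The bound for epoch $k+1$ uses (7) only up to epoch $k$. So if (7) holds for $T$ epochs with probability $1-\delta$, then so does (15).

## 5. LOWER BOUNDS

Every continuously differentiable convex function $L$ on $X$ is the dual of an instance of (1). To see this, take actions $p\in X$, with $F=\nabla L(p)$ and $F_0=L(p)-p^T\nabla L(p)$. The action $p=\mu$ is then a best response to $\mu$. By letting the channel state select the function, we can realize any sequence of such duals.

Call a rule *local* if, in epoch $k$, it learns only the restriction of $L_k$ to an arbitrarily small neighborhood of $\mu_k$. Such a rule may be randomized and may use exact derivatives of all orders.

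**Theorem 2.** *For each $q\ge1$ there is $c_q>0$ with the following property. Let $\varepsilon=c_q(HR^qD^q)^{1/(q+1)}$, and suppose $D>0$ is small enough that $D\le\varepsilon$. There is a random sequence of duals with $m=1$, with $(q,H)$-smooth gradients and $r_1(\mu_1)=0$, that satisfies Assumptions 1 and 3. On this sequence, every local rule almost surely has $r_k(\mu_k)\ge2\varepsilon$ in infinitely many epochs. In infinitely many of these, it either violates the constraint by $2\varepsilon$ or loses at least $\varepsilon R/2$ in utility.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It is $(q,C_q)$-smooth for some constant $C_q$. Put

$$\ell=(8C_q\varepsilon/H)^{1/q},\qquad K=\lceil4\varepsilon/D\rceil\le5\varepsilon/D.$$

Then $K\ell\le5(8C_q)^{1/q}c_q^{(q+1)/q}R$. Choose $c_q$ so that $K\ell\le R/24$.

Take $\mu_1=0$, $L_k(0)=0$ and

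$$g_k(\mu)=a_k\,\sigma\Big(\frac{\mu-R/4}\ell\Big)+a_k'\,\sigma\Big(\frac{\mu-\theta}\ell\Big)-b_k.$$

During one cycle, $(a_k,a_k',b_k)$ moves linearly along the path

$$(4\varepsilon,0,0)\to(4\varepsilon,4\varepsilon,0)\to(0,4\varepsilon,0)\to(0,4\varepsilon,2\varepsilon)$$

and then back, spending $K$ epochs on each leg. At the start of each cycle, when $a_k'=0$, the threshold $\theta$ is redrawn uniformly from $(R/2,3R/4)$. The drift is at most $D$. Each $g_k$ is nondecreasing and $(q,H)$-smooth, and has a root $\mu^*\in[0,R]$.

Any price $\mu\ge\theta+\ell$ has $g_k(\mu)\ge2\varepsilon$. Moreover $U_k'(t)=-tg_k'(t)$, and $g_k'$ vanishes below $R/4$. The utility loss at such a price is therefore

$$P_k^*-U_k(\mu)=\int_{\mu^*}^\mu t\,g_k'(t)\,dt\ge\varepsilon R/2.$$

At the end of the third leg, any price $\mu<\theta$ has $g_k(\mu)=-2\varepsilon$. Call either event a failure.

Condition on the earlier cycles and on the rule's random seed. Let $\zeta_1,\dots,\zeta_{3K}$ be the prices it would deploy during the first three legs if the term containing $\theta$ were absent. These do not depend on $\theta$. By locality, the actual prices agree with them up to and including the first $j$ with $\zeta_j\ge\theta$.

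If there is no such $j$, the rule fails at the end of the third leg. If this first price is at least $\theta+\ell$, the rule fails in that epoch. Avoiding failure thus requires $\theta\in\bigcup_j(\zeta_j-\ell,\zeta_j]$, which has probability at most $12K\ell/R\le1/2$. Each cycle fails with conditional probability at least $1/2$, so almost surely infinitely many cycles fail. ∎

With exact feedback and $D$ small relative to $HR^q$, Theorems 1 and 2 determine the optimal residual up to a factor depending only on $q$. For a Lipschitz Hessian it is $\Theta(H^{1/3}R^{2/3}D^{2/3})$.

We now show that deterministic gradient rules cannot reach this rate. The construction places a series of obstacles between the old and the new optimum. Passing an obstacle with a small residual requires solving a linear system, and that system remains hidden until the obstacle is reached.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $D$, in some dimension $m=O(D^{-7/19})$. Consider any deterministic rule that observes only $L_k(\mu_k)$ and $g_k(\mu_k)$. There is a sequence of duals with $7$-Lipschitz gradients, $3$-Lipschitz Hessians and $r_1(\mu_1)=0$, satisfying Assumptions 1 and 3 with $R=7$, on which*

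$$\sup_k\ r_k(\mu_k)>c_0D^{12/19}.$$

*On every such sequence, Algorithm 1 with exact gradients and Hessians achieves $\sup_kr_k(\mu_k)=O(D^{2/3})$.*

*Proof.* The last statement follows from Theorem 1. For the lower bound, set

$$\varepsilon=c_0D^{12/19},\qquad M=\lfloor(225\varepsilon)^{-1/3}\rfloor,\qquad \nu=\lfloor\varepsilon^{-1/4}\rfloor,\qquad K=\lceil7\varepsilon/D\rceil+1.$$

Here $M\nu$ has order $c_0^{-7/12}D^{-7/19}$, while $K$ has order $c_0D^{-7/19}$. Choose $c_0$ so that $K\le M\nu$ for all small $D$. Take $m=2M\nu+1$ and $\mu_1=(9,\dots,9)$.

*The instance.* Write $x=\mu-\mu_1$. Let $t$ and $y_{i,j}$, for $0\le i<M$ and $1\le j\le\nu$, be the coordinates of $x$ along orthonormal directions to be chosen below. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(s)=\min\{s,1\}$ for $s\ge0$. Define

$$d_{i,1}=\frac{y_{i,1}}{\sqrt\nu}-y_{i,2},\qquad d_{i,j}=y_{i,j}-y_{i,j+1}\quad(1<j<\nu),\qquad d_{i,\nu}=0,$$

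$$\omega_i=\frac{t-i/M}{\sqrt M}-y_{i,1},\qquad \Phi(x)=\sum_i\Big(\psi(\omega_i)+\frac12\sum_jd_{i,j}^2\Big),$$

$$L_k=\Phi(x)+\frac\varepsilon2\|x\|^2-b_kt,\qquad b_k=\min\{(k-1)D,\ 7\varepsilon\}.$$

The linear part of $x\mapsto(\omega_i)$ has norm at most $\sqrt2$, and the map $x\mapsto(d_{i,j})$ has norm at most $2$. Hence the Hessian of $L_k$ has norm at most $2+4+\varepsilon\le7$ and is $2\sqrt2$-Lipschitz. The drift is at most $D$. Since $\nabla\Phi(0)=0$, the initial residual is zero, and by strong convexity each minimizer has $\|x\|\le7$.

Call a price *accurate* in epoch $k$ if its residual is at most $\varepsilon$. By strong convexity, an accurate price is within distance $1$ of the minimizer. It therefore has $\|x\|\le8$ and lies in the interior of $X$. Consequently, for each block $i$, the vector $\gamma=(\partial\Phi/\partial y_{i,j})_j$ has $\|\gamma\|\le9\varepsilon$.

*An accurate price with $y_{i,\nu}=0$ has $t\le(i+1)/M$.* Differentiation gives

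$$\gamma_1=d_{i,1}/\sqrt\nu-\psi'(\omega_i),\qquad \gamma_j=d_{i,j}-d_{i,j-1}\quad(j\ge2).$$

Since $d_{i,\nu}=0$, we get $|d_{i,j}|\le\sqrt\nu\,\|\gamma\|$ for all $j$. It follows that $\psi'(\omega_i)\le18\varepsilon$, and so $\omega_i\le6\sqrt\varepsilon$. Because $y_{i,\nu}=0$, we also have

$$y_{i,1}=\sqrt\nu\sum_jd_{i,j}\le9\nu^2\varepsilon\le9\sqrt\varepsilon.$$

Therefore $t-i/M\le15\sqrt{\varepsilon M}\le1/M$.

*An accurate price in epoch $K$ has $t>1$.* Consider the vector with $t=1$, $y_{i,1}=M^{-1/2}$, and $y_{i,j}=(M\nu)^{-1/2}$ for $j\ge2$. Its squared norm is at most $3$, and $\Phi$ vanishes on all its multiples. Thus

$$\min L_K\le\min_s\big(3\varepsilon s^2/2-7\varepsilon s\big)=-49\varepsilon/6.$$

By strong convexity, an accurate price has $L_K\le\min L_K+\varepsilon/2<-7\varepsilon$. Since $L_K\ge-7\varepsilon t$, this forces $t>1$.

*Choice of directions.* Fix the direction of $t$ in advance. For $0\le i\le M$, let $k_i$ be the first epoch in which the rule deploys a price with $t>i/M$. Choose the direction of $y_{i,j}$ in epoch $k_i+j-1$, after the price is announced. Take it orthogonal to all directions already chosen and to all displacements $\mu_k-\mu_1$ deployed so far. Any directions left after epoch $K$ are chosen in the same way. This is possible because $m>M\nu+K$.

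Each coordinate $y_{i,j}$ then vanishes at all prices deployed up to and including the epoch in which its direction is chosen. The formulas for $\gamma$ show that the partial derivatives along directions not yet chosen vanish as well. For a block with $k<k_i$, this uses $\omega_i\le0$. Hence the value and gradient in each epoch $k\le K$ are determined by the choices already made, and they agree with the final instance.

Suppose that all of the first $K$ prices are accurate. Then $k_M\le K$. For $i<M$, we have $y_{i,\nu}=0$ in every epoch $k\le\min\{K,\ k_i+\nu-1\}$, so $t\le(i+1)/M$ in those epochs. This gives $k_{i+1}\ge k_i+\nu$. Hence $k_M\ge1+M\nu>K$, a contradiction. ∎

## 6. CONCLUSION

Given a Lipschitz Hessian, bounded optimal prices and an accurate start, one sampled gradient and Hessian per epoch keep every deployed allocation nearly feasible and nearly optimal. The error is the sampling error, up to a logarithmic factor, plus a term of order $D^{2/3}$. No local rule improves this drift term, and with many constraints no deterministic gradient rule attains it.

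Three questions remain open. The optimal exponent for deterministic gradient rules lies between $1/2$, by Theorem 1 with $q=1$, and $12/19$. We do not know whether the logarithmic factor in (16) is necessary. We also do not know whether the same guarantee is possible without prior bounds on $H$, $R$, $V$ and $D$.

## 7. REFERENCES

[1] M. Eisen, K. Gatsis, G. J. Pappas, and A. Ribeiro, "Learning statistically accurate resource allocations in non-stationary wireless systems," in *Proc. IEEE ICASSP*, 2018.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Processing*, vol. 58, no. 12, 2010.

[3] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

[4] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 10, 2021.

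[5] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

[6] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, 2015.

[7] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," in *Proc. ICML*, 2016.

[8] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[9] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[10] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control and Optimization*, vol. 14, no. 5, 1976.

[11] R. D. C. Monteiro and B. F. Svaiter, "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems," *SIAM J. Optimization*, vol. 22, no. 3, 2012.

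[12] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," *SIAM J. Optimization*, vol. 33, no. 3, 2023.

[13] Y. Malitsky, "Projected reflected gradient methods for monotone variational inequalities," *SIAM J. Optimization*, vol. 25, no. 1, 2015.

[14] I. Ekeland, "On the variational principle," *J. Mathematical Analysis and Applications*, vol. 47, 1974.

[15] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[16] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control and Optimization*, vol. 29, no. 2, 1991.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[18] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. IEEE FOCS*, 2003.

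[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, 1994.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, no. 4, 2012.
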